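\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\renewcommand{\thelemma}{\arabic{section}.\arabic{lemma}}
\renewcommand{\theproposition}{\arabic{section}.\arabic{proposition}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}

\begin{document}

\title{The Price of Causal Channel Information in Mobile-Edge Computing with Inter-user Task Dependency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yan, Bi, Zhang and Tao optimized task offloading under inter-user task dependency with all channel gains known in advance, and proposed the result as a benchmark for online policies. In this paper, we determine how closely that benchmark can be approached. We consider $J$ wireless devices (WDs), each with a bounded number of sequential tasks and dedicated radio and server resources. The cost is the expected weighted sum of energies and completion times. Under independent fading of diversity order $m>1$, the worst-case ratio between the best causal policy and the benchmark is $\Theta(J^{1/(m+1)})$ for their star-shaped call graph. It is $\Theta(J^{2/(2m+1)})$ for arbitrary acyclic dependency, once three tasks per WD are allowed. Both orders are attained by a policy in which each WD observes only its own channels, follows a one-climb plan, and changes plan at most once. We also determine the value of observing the other WDs. For any fading that is independent across WDs, the worst-case gain is $\Theta(1)$ for the star and $\Theta(\log J/\log\log J)$ in general. For explicitly listed finite channel laws and finitely many control levels, a randomized polynomial-time algorithm approximates the best centralized causal policy within these last two factors.
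\end{abstract}

\section{Introduction}

Mobile-edge computing (MEC) lets a wireless device (WD) with a small battery and a slow processor hand its computation to a server at the access point (AP) \cite{survey}. Whether this pays depends on the wireless channel. When tasks run in sequence, it also depends on channels that the WD has not yet seen, because the placement of one task determines which data must be transmitted later.

For a single WD, Zhang, Wen and Wu \cite{zww} identified the one-climb policy, under which execution moves to the server at most once. Yan, Bi, Zhang and Tao \cite{yan} introduced dependency between users: one task of one WD needs the final outputs of all the others. They optimized offloading, frequency and power jointly, and extended the one-climb policy to this setting. Their analysis assumes non-causal channel state information (CSI). They offered its optimum as a benchmark for online strategies and left the design of such strategies, and other dependency models, as future work. The subsequent learning approach \cite{drl} handles general task graphs on one device, but still reveals all gains before execution starts. Causal scheduling of edge workflows has been formulated more recently, e.g., in \cite{workflow}.

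On the other hand, causal decisions are well studied in simpler settings. Lee and Jindal \cite{lee} considered one link with a deadline. Singh and Kumar \cite{singh} obtained optimal decentralized policies for a throughput objective that is additive over packets. Comparisons with a non-causal optimum are known as prophet inequalities. For cost minimization, the ratio is unbounded for general independent costs \cite{ehlm}, and positive results need further structure \cite{livanos,liwu}. In stochastic load balancing, Gupta \emph{et al.} \cite{gupta} exhibit a gap of order $\log n/\log\log n$ between adaptive and fixed assignments to $n$ machines.

Nonetheless, these results do not say what the benchmark of \cite{yan} means for a large network. A deep fade is rare for one WD, but a task that waits for $J$ WDs may suffer the worst of $J$ fades. A non-causal controller protects only the WDs that will be hit. A causal controller does not know which ones they are. To our knowledge, the order of the resulting loss has not been determined, even for the call graph of \cite{yan}.

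In this paper, we determine it for that call graph, which we call a star, and for arbitrary acyclic dependency. Table~\ref{tab} summarizes the results. Throughout, each WD has at most $M$ tasks with $M$ fixed, the channel laws are known, and there is no contention for bandwidth or server cores. The main contributions are as follows:
\begin{itemize}
\item For independent fading of diversity order $m>1$, we convert any non-causal policy into a causal one that uses only local CSI. The cost grows by $O(J^{1/(m+1)})$ for stars and by $O(J^{2/(2m+1)})$ in general (Theorem~\ref{th:causal}).
\item For any fading that is independent across WDs, we convert any policy into a local one while preserving causality. The cost grows by $O(1)$ for stars and by $O(\log J/\log\log J)$ in general (Theorem~\ref{th:local}). For explicitly given finite models, this yields a polynomial-time approximation of the best centralized causal policy (Proposition~\ref{pr:alg}).
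\item We show that all four orders are tight in the worst case over the system parameters, including the weights (Theorem~\ref{th:lower}). The two polynomial lower bounds hold even if each WD is told the future channels of all other WDs.
\end{itemize}

\begin{table}[t]
\centering
\caption{Worst-case ratios of optimal expected costs, for fixed $M$.}\label{tab}
\begin{tabular}{llcc}
\toprule
Comparison & Fading & Star & Arbitrary acyclic dependency\\
\midrule
Causal / non-causal & independent, diversity order $m>1$ & $\Theta(J^{1/(m+1)})$ & $\Theta(J^{2/(2m+1)})$ for $M\ge3$\\
Local causal / causal & independent across WDs & $\Theta(1)$ & $\Theta(\log J/\log\log J)$\\
\bottomrule
\end{tabular}
\end{table}

Section II gives the model. Sections III and IV treat local and causal CSI, respectively. Section V proves the lower bounds, and Section VI concludes the paper.

\section{System Model and Problem Formulation}

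There are one AP and $J\ge3$ WDs. WD $j$ has $M_j\le M$ sequential tasks, together with auxiliary tasks $0$ and $M_j+1$ of zero workload. Task $i$ needs $L_{i,j}\ge0$ CPU cycles and passes $O_{i,j}\ge0$ bits to task $i+1$. An actual task may also share $S_{i,j}\ge0$ bits with tasks of other WDs. We set $S_{i,j}=0$ for the remaining tasks, and omit the index $j$ when it is clear.

Let $a_i=1$ if task $i$ runs at the edge and $a_i=0$ if it runs locally, with $a_0=a_{M_j+1}=0$. The WD goes through stages $i=1,\dots,M_j+1$. Stage $i$ has an uplink channel with gain $h_i>0$ and a downlink channel with gain $g_i>0$. Its \emph{action} consists of $a_i$ and three \emph{controls}: a frequency $f_i\in(0,f_{peak}]$ and powers $p_i,p_i'\in(0,P_{peak}]$. As in \cite{yan,drl}, concurrent transmissions and edge computations do not compete for resources.

\subsection{Local and Edge Computing}

The server runs at frequency $f_c\ge f_{peak}$. With capacitance parameter $\kappa$, the computing time and energy at stage $i$ are
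\begin{equation}\label{eq:comp}
\tau_i=(1-a_i)\frac{L_i}{f_i}+a_i\frac{L_i}{f_c},\qquad e_i=(1-a_i)\kappa L_if_i^2 .
\end{equation}
Let $r(y)=W\log_2(1+y/\sigma^2)$ be the rate at received power $y$, and let $P_0$ be the transmit power of the AP. Moving the input of task $i$ costs
\begin{equation}\label{eq:move}
\tau_i^u=(1-a_{i-1})a_i\frac{O_{i-1}}{r(p_ih_i)},\qquad e_i^u=p_i\tau_i^u,\qquad
\tau_i^d=a_{i-1}(1-a_i)\frac{O_{i-1}}{r(P_0g_i)} .
\end{equation}

\subsection{Task Dependency Model}

We write $(i',j')\to(i,j)$ if task $i$ of WD $j$ needs the shared output of task $i'$ of WD $j'\ne j$, and then call task $i$ \emph{joint}. These arcs connect actual tasks and, together with the task sequences, form an acyclic graph. Shared outputs pass through the AP. Their upload time, upload energy and download time per bit at stage $i$ are
\begin{equation}\label{eq:share}
\tau_i^s=(1-a_{i-1})\frac{S_{i-1}}{r(p_i'h_i)},\qquad e_i^s=p_i'\tau_i^s,\qquad
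z_i=\frac{(1-a_i)\,\mathbf 1\{\text{task $i$ is joint}\}}{r(P_0g_i)} .
\end{equation}
The finish times satisfy $C_{0,j}=0$ and
\begin{equation}\label{eq:finish}
C_{i,j}=\tau_{i,j}+\max\Big\{C_{i-1,j}+\tau^u_{i,j}+\tau^d_{i,j},\ \max_{(i',j')\to(i,j)}\big(C_{i',j'}+\tau^s_{i'+1,j'}+S_{i',j'}z_{i,j}\big)\Big\}.
\end{equation}

In a \emph{star}, the only joint task belongs to one WD, the \emph{hub}. Every other WD is a \emph{helper} and shares exactly its final output, of size $S_{M_j,j}=O_{M_j,j}$, with that task. This is the multiuser call graph of \cite[Sec.~V]{yan}.

\begin{remark}
Following \cite{yan}, \eqref{eq:finish} lets a shared output be downloaded while the receiver is still busy. If the download must wait for stage $i$ to begin, replace $C_{i',j'}+\tau^s_{i'+1,j'}$ by its maximum with $C_{i-1,j}$. All results and proofs below hold under either convention, applied to both policies being compared. For stars, the two costs differ by a factor of at most two.
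\end{remark}

\subsection{Channel Information}

Let $\omega_j$ collect all gains of WD $j$, and let $\omega=(\omega_1,\dots,\omega_J)$. We use two assumptions, the second of which implies the first.
\begin{itemize}
\item \textbf{(A1)} The vectors $\omega_1,\dots,\omega_J$ are independent. Their laws are arbitrary.
\item \textbf{(A2)} The gain of each channel $\nu$ is an arbitrary positive constant times a fade $\gamma_\nu$. The fades are i.i.d.\ with mean one, and for some $m>1$ and $c_1,c_2>0$,
\[
c_1t^m\le\Pr(\gamma_\nu\le t)\le c_2t^m,\qquad 0<t\le1 .
\]
\end{itemize}
The exponent $m$ is the diversity order. For example, independent Nakagami-$m$ fading with $m>1$ satisfies (A2).

A \emph{policy} determines all actions from $\omega$ and an independent random seed. It is \emph{causal} if the stage-$i$ action of each WD does not depend on that WD's gains at later stages. It is \emph{local} if the actions of WD $j$ depend on $\omega$ only through $\omega_j$. Our causal class is deliberately generous. It contains every centralized controller that learns the gains stage by stage, and it even lets a WD use the future gains of the others. A local causal policy needs only the WD's own past and present gains.

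\subsection{Problem Formulation}

We call the eight quantities in \eqref{eq:comp}--\eqref{eq:share} the \emph{loads} of a stage. The network has $n\le8(M+1)J$ loads, and $j(\ell)$ denotes the owner of load $\ell$. For a load vector $y$, the energy-time cost (ETC) is
\begin{equation}
F(y)=\sum_{j=1}^J\Big[\beta_j^E\sum_{i}\big(e_{i,j}+e^u_{i,j}+e^s_{i,j}\big)+\beta_j^TC_{M_j+1,j}\Big],
\end{equation}
where $\beta_j^E,\beta_j^T\ge0$. A policy $\pi$ with random load vector $Y$ has cost $\eta(\pi)=\E F(Y)$. Let $\eta^{NC}\le\eta^{C}\le\eta^{LC}$ be the infima over all policies, causal policies and local causal policies. For stars, $\eta^{NC}$ is the expected value of the benchmark of \cite{yan}.

The \emph{price of causality} is the supremum of $\eta^C/\eta^{NC}$, and the \emph{price of locality} is the supremum of $\eta^{LC}/\eta^C$. Both are taken over instances with $J$ WDs and a finite positive denominator. Constants in asymptotic notation depend only on $M$ and, under (A2), on the fixed law of the fades.

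We repeatedly use two properties of the model.
\begin{itemize}
\item The function $F$ is a maximum of linear functions with nonnegative coefficients. Hence it is nondecreasing, positively homogeneous, convex and subadditive. If $w_\ell$ denotes its value at the $\ell$-th unit vector, then
\begin{equation}\label{eq:w}
\max_\ell w_\ell y_\ell\le F(y)\le\sum_\ell w_\ell y_\ell .
\end{equation}
Loads with $w_\ell=0$ do not affect $F$ and are ignored when bounding it.
\item For a fixed transition $(a_{i-1},a_i)$, each load depends monotonically on at most one control, and is nonincreasing in the at most one gain on which it depends. At fixed controls, its values at two gains $h,h'$ satisfy
\begin{equation}\label{eq:scale}
y_\ell(h)\le\max\{1,h'/h\}\,y_\ell(h').
\end{equation}
These facts hold because $r(y)$ is increasing and $r(y)/y$ is decreasing.
\end{itemize}

We also need the second-moment method in the following form. Let $A_1,\dots,A_K$ be independent events with $\sum_j\Pr(A_j)=s$, and let $A_j'\subseteq A_j$ satisfy $\sum_j\Pr(A'_j)\ge\alpha s$. The number of events $A_j'$ that occur has mean at least $\alpha s$ and second moment at most $s+s^2$. Therefore
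\begin{equation}\label{eq:second}
\Pr\Big(\bigcup_jA_j'\Big)\ge\frac{\alpha^2s}{1+s}.
\end{equation}

\section{Offloading with Local Channel Information}

In this section, we assume (A1). Fix a policy $\pi$ with load vector $Y$ and finite cost $\eta=\eta(\pi)$, and put $\delta=1/(4(M+1))$.

\subsection{The Local Version of a Policy}

We first let each WD imitate what $\pi$ is likely to do, given only that WD's own gains.

\begin{lemma}\label{le:imitate}
There is a deterministic local policy $\bar\pi$, causal whenever $\pi$ is causal, whose load vector $X$ satisfies
\begin{equation}\label{eq:dom}
\Pr\big(Y_\ell\ge X_\ell\mid\omega_{j(\ell)}\big)\ge\delta\quad\text{for every }\ell .
\end{equation}
In particular, $\delta X_\ell\le\E[Y_\ell\mid\omega_{j(\ell)}]$.
\end{lemma}

\begin{proof}
Fix WD $j$. All probabilities refer to $\pi$ and are conditional on $\omega_j$. We choose decisions $\bar a_i$ in order, keeping
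\[
\Pr(a_i=\bar a_i)\ge\tfrac12-2(i-1)\delta .
\]
This holds for $\bar a_0=0$. At stage $i$, let $s$ be a most likely value of $a_i$. If the transition $(\bar a_{i-1},s)$ has probability at least $2\delta$, set $\bar a_i=s$. Otherwise set $\bar a_i=1-s$. In the latter case, the chosen transition has probability at least $\frac12-2(i-1)\delta\ge2\delta$. In both cases the invariant is kept, and the chosen transition has probability at least $2\delta$.

Set each control to its lower median conditional on this transition. Each load is monotone in at most one control, so \eqref{eq:dom} follows. By (A1), all these probabilities and medians are obtained by integrating out the seed and the other WDs. If $\pi$ is causal, they therefore depend only on the gains of WD $j$ up to stage $i$.
\end{proof}

Inequality \eqref{eq:dom} concerns one load at a time. It does not yet bound $F(X)$, because $\pi$ may coordinate the WDs so that large delays never meet on one path. The next lemma limits the benefit of such coordination. An \emph{$\varepsilon$-thinned copy} of $X$ is a copy in which, independently for each WD, all of its loads are kept with probability $\varepsilon$ and set to zero otherwise.

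\begin{lemma}\label{le:decouple}
Let the integer $k\ge1$ and $\varepsilon\in(0,1]$ satisfy $(16\varepsilon/\delta)^{k/2}\le1/n$. If $X^1,\dots,X^k$ are independent $\varepsilon$-thinned copies of $X$, then
\begin{equation}
\E F\big(X^1+\dots+X^k\big)\le\frac{10k}{\delta}\,\eta .
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{ap:decouple}.
\end{proof}

\begin{theorem}\label{th:local}
Under (A1), $\eta(\bar\pi)=O(\log J/\log\log J)\,\eta(\pi)$ for every acyclic dependency. For stars, $\eta(\bar\pi)=O(1)\,\eta(\pi)$.
\end{theorem}

\begin{proof}
Take $\varepsilon=1/k$. The condition of Lemma~\ref{le:decouple} holds for some $k=O(\log J/\log\log J)$. Each WD is kept in at least one copy with probability $\varepsilon'=1-(1-1/k)^k\ge1/2$. Retaining only the first such copy for each WD gives an $\varepsilon'$-thinned copy of $X$ that lies below $X^1+\dots+X^k$. By Jensen's inequality, its expected cost is at least $\varepsilon'\E F(X)$. Hence $\E F(X)\le20k\eta/\delta$.

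Now consider a star. The output of helper $j$ reaches the AP at time $C_{M_j,j}+\tau^s_{M_j+1,j}$, which is a sum of at most $3M+1$ loads. Let $V_j(y)$ be the largest of them, and let $\beta$ be the time weight of the hub. By subadditivity, $F(X)$ is at most
\[
\sum_{\ell\text{ of the hub}}w_\ell X_\ell+\big(\text{total ETC of the helpers under }X\big)+(3M+1)\,\beta\max_jV_j(X).
\]
The first term has $O(1)$ summands and the second is linear in $X$. Both have mean $O(\eta)$, by \eqref{eq:w} and $\delta\E X_\ell\le\E Y_\ell$. For the third, apply \eqref{eq:second} with $A_j=\{V_j(X)>t\}$, $A'_j=A_j\cap\{V_j(Y)>t\}$ and $\alpha=\delta$. Since $s/(1+s)\ge\frac12\min\{1,s\}$,
\[
\Pr\big(\max_jV_j(Y)>t\big)\ge\tfrac12\delta^2\,\Pr\big(\max_jV_j(X)>t\big).
\]
Integrating over $t$ and using $\beta\max_jV_j(Y)\le F(Y)$ completes the proof.
\end{proof}

\subsection{A Polynomial-time Approximation}

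The number of joint channel states seen by a centralized controller is exponential in $J$. Theorem~\ref{th:local} lets us avoid enumerating them.

\begin{proposition}\label{pr:alg}
Assume (A1) and fix $M$. Suppose that each $\omega_j$ has an explicitly listed finite law, that the controls are restricted to given finite sets, and that all data, including the possible load values, are given as rational numbers. Then a randomized polynomial-time algorithm finds, with probability at least $2/3$, a local causal policy of cost $O(\log J/\log\log J)\,\eta^C$. For stars, the cost is $O(1)\,\eta^C$.
\end{proposition}

\begin{proof}
See Appendix~\ref{ap:alg}.
\end{proof}

\section{Offloading with Causal Channel Information}

We now assume (A2). Let $\pi$ be any policy of finite cost $\eta$, and let $\bar\pi$ and $X$ be as in Lemma~\ref{le:imitate}. Under $\bar\pi$, a WD may still look at its own future. To remove this dependence, put $d=1$ for stars and $d=2$ in general, and define
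\begin{equation}
\theta=\frac1{m+1/d},\qquad R=J^\theta,\qquad\lambda=R^{1/(dm)},\qquad\Lambda=4(M+1),\qquad q=\frac{c_1^2}{8(M+1)R}.
\end{equation}
Note that
\begin{equation}\label{eq:R}
(R\lambda)^m=J,\qquad R^{2m}\ge J .
\end{equation}
Let $\xi_\nu=\max\{1,1/\gamma_\nu\}$, and call channel $\nu$ \emph{deep} if $\xi_\nu>R$. By (A2), $\E\xi_\nu=O(1)$ and
\begin{equation}\label{eq:tail}
\Pr(\xi_\nu>t)=O(t^{-m}),\qquad\E\big[\xi_\nu\mathbf 1\{\xi_\nu>t\}\big]=O(t^{1-m}),\qquad t>0 .
\end{equation}

The idea is as follows. Any $d$ given channels of a WD all fade to $1/\lambda$ with probability of order $1/R$. At a loss of order $R$, we can afford to do at all times what $\bar\pi$ does in such an event. If $\bar\pi$ then transmits over one of the faded channels, we can do so at any fade, because the worst of $J$ fades is typically only $R$ times worse than $1/\lambda$. On the other channels, we need an alternative that is still available when the fade is observed.

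\subsection{Operating Modes}

Fix WD $j$. Its offloading decisions form a path from $(0,0)$ to $(M_j+1,0)$ in a trellis with nodes $(i,a_i)$. We call $i$ the level of the node, and call the node local or edge according to $a_i$.

For a set $D$ of at most $d$ channels of the WD, let $\Omega_D$ be the event that the fades in $D$ are at most $1/\lambda$ and its other fades are at most $\Lambda$. The WD has at most $2(M+1)$ channels. By independence, Markov's inequality and $c_1\le1$,
\[
\Pr(\Omega_D)\ge\tfrac12\big(c_1\lambda^{-m}\big)^{d}\ge\frac{c_1^2}{2R}=4(M+1)q .
\]
The trellis has fewer than $4(M+1)$ arcs. The arcs $\alpha$ that violate
\begin{equation}\label{eq:freq}
\Pr\big(\{\bar\pi\text{ takes }\alpha\}\cap\Omega_D\big)\ge q
\end{equation}
therefore cannot account for all of $\Omega_D$. Hence there is a complete path $P_D$ whose arcs all satisfy \eqref{eq:freq}. We fix one for each $D$ and define two kinds of \emph{modes}.
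\begin{itemize}
\item For each arc $\alpha$ of $P_D$, the mode $(\alpha,D)$ takes $\alpha$ and sets each control to its median under $\bar\pi$, conditional on the event in \eqref{eq:freq}. The \emph{reference value} $b$ of a load of this stage is its value at these controls, with the fade set to $1/\lambda$ on the channels in $D$ and to $\Lambda$ on the others.
\item If some $P_D$ visits an edge node, let $i_1$ and $i_2$ be the first and last levels at which this happens, over all $D$. For $i_1<i\le i_2$, a \emph{stay mode} takes the arc from $(i-1,1)$ to $(i,1)$. Its reference values are $L_i/f_c$ for $\tau_i$ and zero for the other loads.
\end{itemize}
Every reference value $b$ of a load $\ell$ satisfies
\begin{equation}\label{eq:ref}
\Pr(X_\ell\ge b)\ge q/2 .
\end{equation}
For $(\alpha,D)$, this follows from \eqref{eq:freq} and the monotonicity of the loads. For a stay mode it holds because $\tau_i\ge L_i/f_c$ under every policy.

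\subsection{A One-climb Nominal Path}

Some loads can be controlled through their means alone. We call the final download $\tau^d_{M_j+1,j}$ of every WD \emph{exempt}. When $d=1$, all loads of the hub are also exempt.

A mode $(\alpha,D)$ is \emph{exposed} to channel $\nu$ if $\nu\notin D$ and some non-exempt load that depends on $\nu$ is nonzero on $\alpha$. Stay modes are exposed to no channel. Let $H$ be the graph formed by the arcs of all modes. Every node of $H$ other than the last has an outgoing mode. Such a node is a \emph{trap} if there is one channel to which all of its outgoing modes are exposed.

\begin{lemma}\label{le:path}
The graph $H$ has a complete path that contains no trap and moves to the edge at most once.
\end{lemma}

\begin{proof}
If a node is a trap because of channel $\nu$, then $P_D$ avoids it whenever $\nu\in D$. Thus any $d$ traps are avoided by a single path of $H$. In particular, a node that lies on all complete paths is not a trap. This settles the case in which $H$ has no edge node.

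Otherwise, the nodes at levels below $i_1$ or above $i_2$ lie on all complete paths, so they are not traps. Neither are the edge nodes at levels below $i_2$, since a stay mode leaves each of them. If $v=(i_2,1)$ is not a trap, offloading exactly the tasks $i_1,\dots,i_2$ gives the required path.

Suppose that $v$ is a trap. Then $i_2<M_j$, because the final download is exempt. We claim that some path $P$ of $H$ avoids $v$ and has no trap in its final run of local nodes.
\begin{itemize}
\item If $d=2$, choose $P$ to avoid both $v$ and the last local trap, if there is one. Its final run contains all local nodes from some level onward, so it starts after that trap.
\item If $d=1$, the WD is a helper, since the hub has no traps. Choose any $P$ that avoids $v$. A node of its final run at level $i\le i_2$ is left by a local-to-local arc at stage $i+1\le M_j$. A helper sends and receives nothing on such an arc, so the node is not a trap. Levels above $i_2$ have no traps.
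\end{itemize}
If $P$ is entirely local, we are done. Otherwise its last edge node is $(i',1)$ with $i_1\le i'<i_2$. Move to the edge at stage $i_1$, stay there through level $i'$, and then follow $P$.
\end{proof}

We call this path \emph{nominal} and fix a mode for each of its arcs. Each WD runs Algorithm~\ref{alg}, which is clearly local and causal. Step 2 is possible because the nominal path contains no trap.

\begin{algorithm}[h]
\caption{Causal offloading and resource allocation at one WD}\label{alg}
\begin{algorithmic}[1]
\STATE At each stage, observe the two current gains. As long as no deep channel has been seen, use the mode of the nominal path.
\STATE At the first stage with a deep channel, pick one such channel $\nu$ and use an outgoing mode that is not exposed to $\nu$.
\STATE At every later stage, use a fixed outgoing mode of the current node, whatever the gains are.
\end{algorithmic}
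\end{algorithm}

\subsection{Performance Guarantee}

By \eqref{eq:scale}, each load of Algorithm~\ref{alg} is at most a reference value times a random multiplier. The following lemma says which multipliers are affordable.

\begin{lemma}\label{le:mult}
For each WD $j$, fix one of its loads $\ell_j$ and a number $b_j\ge0$ with $\Pr(X_{\ell_j}\ge b_j)\ge q/2$. Let $U_j$ be a function of $\omega_j$ such that $0\le U_j\le\xi_\nu$ for some fixed channel $\nu$ of that WD, and
\begin{equation}\label{eq:U}
\E\big[U_j\mathbf 1\{U_j>R\}\big]=O(R/J).
\end{equation}
Let $bU$ denote the vector with entries $b_jU_j$ at the positions $\ell_j$ and zeros elsewhere. Then $\E F(bU)=O(R)\,\eta$.
\end{lemma}

\begin{proof}
See Appendix~\ref{ap:mult}.
\end{proof}

\begin{theorem}\label{th:causal}
Under (A2), Algorithm~\ref{alg} has cost $O(J^{1/(m+1)})\,\eta(\pi)$ for stars and $O(J^{2/(2m+1)})\,\eta(\pi)$ for every acyclic dependency. Consequently, the same factors bound $\eta^{LC}/\eta^{NC}$.
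\end{theorem}

\begin{proof}
By subadditivity, we may bound the exempt and non-exempt loads separately. Each WD has $O(1)$ modes.

For a final download, $w_\ell=\beta_j^T$, and $\sum_j\beta_j^T\tau^d_{M_j+1,j}\le F(Y)$ under $\pi$. The hub has $O(1)$ loads. Hence
\[
\sum_{\ell\text{ exempt}}w_\ell\,\E Y_\ell=O(\eta).
\]
By \eqref{eq:ref} and Lemma~\ref{le:imitate}, each reference value of load $\ell$ satisfies $b\le2\E Y_\ell/(q\delta)=O(R)\,\E Y_\ell$. By \eqref{eq:scale}, the load incurred in the corresponding mode has mean at most $\Lambda b\,\E\xi_\nu=O(b)$. By \eqref{eq:w}, the exempt loads cost $O(R)\,\eta$ in total.

Now fix a mode and a non-exempt load of its stage, with reference value $b$. We show that the amount incurred through this mode is at most $\Lambda bU$, for a multiplier $U$ that satisfies the conditions of Lemma~\ref{le:mult}.
\begin{itemize}
\item \textbf{Case 1:} The mode is a stay mode, or the load depends on no channel. Take $U=1$.
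\item \textbf{Case 2:} The mode is $(\alpha,D)$ and the load depends on $\nu\in D$. By \eqref{eq:scale}, we may take $U=\max\{1,\xi_\nu/\lambda\}$. By \eqref{eq:tail} and \eqref{eq:R},
\[
\E\big[U\mathbf 1\{U>R\}\big]=O\big(\lambda^{-1}(R\lambda)^{1-m}\big)=O(R/J).
\]
\item \textbf{Case 3:} The mode is $(\alpha,D)$ and the load depends on $\nu\notin D$. The load is at most $\Lambda b\xi_\nu$. If it is nonzero on $\alpha$, the mode is exposed to $\nu$, and so it is not used when $\nu$ is the only deep channel of the WD. We may therefore take
\[
U=\xi_\nu\,\mathbf 1\{\xi_\nu\le R\text{ or another channel of the WD is deep}\}.
\]
By independence, \eqref{eq:tail} and \eqref{eq:R}, $\E[U\mathbf 1\{U>R\}]=O(R^{1-m}R^{-m})=O(R/J)$.
\end{itemize}
List the $O(1)$ pairs of a mode and a non-exempt load for each WD, padding the lists to equal length with $b=0$. Apply Lemma~\ref{le:mult} once to each position of the lists. Subadditivity gives a total of $O(R)\,\eta$.
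\end{proof}

From Theorem~\ref{th:causal}, we make two observations:
\begin{itemize}
\item The policy $\pi$ need not be optimal. Any offline rule, including the Gibbs sampler of \cite{yan}, can be converted with the same relative guarantee.
\item The two exponents differ only because of Lemma~\ref{le:path}. A helper has to avoid one trap, whereas a general WD may have to avoid an edge trap and a local trap together.
\end{itemize}

\section{Matching Lower Bounds}

\begin{theorem}\label{th:lower}
For every fading law allowed by (A2), the price of causality is $\Theta(J^{1/(m+1)})$ for stars with any fixed $M\ge1$, and $\Theta(J^{2/(2m+1)})$ for arbitrary acyclic dependency with any fixed $M\ge3$. Over all laws allowed by (A1), and for any fixed $M\ge1$, the price of locality is $\Theta(1)$ for stars and $\Theta(\log J/\log\log J)$ in general.
\end{theorem}

\begin{proof}
The upper bounds are Theorems~\ref{th:local} and~\ref{th:causal}, and $\eta^{LC}\ge\eta^C$ always. We give three instances for the remaining lower bounds, adding idle WDs where needed.

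In all of them, the workloads are zero and $W=\sigma^2=P_{peak}=P_0=1$. Unspecified weights are zero. Sending one bit at gain $\gamma$ takes at least $\psi(\gamma)=1/\log_2(1+\gamma)$, with equality at peak power, which our explicit policies use. We have
\[
(\ln2)/\gamma\le\psi(\gamma)\le\max\{1,1/\gamma\}.
\]
A \emph{listener} is a WD with one task and $O_0=O_1=0$. By offloading, it finishes as soon as its inputs reach the AP, and it cannot finish earlier. In the first two instances, all mean gains are one, and $\bar\psi=\E\psi(\gamma)$ is finite and positive.

\emph{1) Causality for stars.} The hub is a listener with $\beta^T=1$. There are $K=J-1$ helpers, each with one task, $O_0=0$, $O_1=S_1=1$ and $\beta^T=K^{1/m-1}$. A helper that computes locally finishes at time zero, but makes the hub wait at least $\psi(h_2)$. A helper that offloads does not delay the hub, but finishes at time $\psi(g_2)$.

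Let $\rho=K^{1/(m(m+1))}$. Offloading exactly when $h_2<1/\rho$ gives
\[
\eta^{NC}\le\rho+K^{1/m}c_2\rho^{-m}\bar\psi=O(\rho).
\]
Under a causal policy, the decision of a helper is independent of its own $(h_2,g_2)$. If at least $K/2$ helpers offload in expectation, the cost is at least $K^{1/m}\bar\psi/2$. Otherwise, apply \eqref{eq:second} with $A_j=\{h_{2,j}\le K^{-1/m}\}$ and $A'_j=A_j\cap\{a_{1,j}=0\}$, so that $s\ge c_1$ and $\alpha=1/2$. With probability $\Omega(1)$, the hub waits at least $K^{1/m}\ln2$. Thus $\eta^C=\Omega(K^{1/m})$, and the ratio is $\Omega(K^{1/(m+1)})$.

\emph{2) Causality in general.} There are $K$ workers and $K+2$ listeners. Each worker has three tasks, $\beta^T=1/K$, and
\[
(O_0,O_1,O_2,O_3)=(0,\,1/K,\,1,\,K^2),\qquad(S_1,S_2,S_3)=(1,0,0).
\]
A first listener, with $\beta^T=1$, depends on task 1 of every worker. A second listener, with $\beta^T=1$, depends on task 3 of every worker. Task 2 of each worker has a private listener with $\beta^T=K^{1/m}$.

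Let $\rho=K^{1/(m(2m+1))}$, and consider the non-causal rule
\[
(a_1,a_2,a_3)=\begin{cases}(0,0,0),&h_2\ge1/\rho,\\(1,1,0),&h_2<1/\rho\le g_3,\\(1,0,0),&\text{otherwise.}\end{cases}
\]
The first listener finishes by time $\rho$. Every worker, and hence the second listener, finishes by time $\rho+\sum_j\psi(g_{2,j})/K$. A private listener waits only in the third case, and then for $\psi(g_2)/K$. Therefore
\[
\eta^{NC}\le3\rho+2\bar\psi+K^{1/m}c_2^2\rho^{-2m}\bar\psi=O(\rho).
\]
Under a causal policy, one of the following choices is made by at least $K/3$ workers in expectation.
\begin{itemize}
\item $a_1=0$. As in the first instance, the first listener waits at least $K^{1/m}\ln2$ with probability $\Omega(1)$.
\item $(a_1,a_2)=(1,0)$. Since $\Pr(g_2>6)\le1/6$, at least $K/6$ workers in expectation make this choice and have $g_2\le6$. Their private listeners cost at least $K^{1/m}\psi(6)/6$.
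\item $(a_1,a_2)=(1,1)$. This choice is independent of $A_j=\{g_{3,j}\le K^{-1/m},\,g_{4,j}\le2\}$, which has probability at least $c_1/(2K)$. By \eqref{eq:second}, with probability $\Omega(1)$ some worker $j$ makes this choice while $A_j$ occurs. If it then sets $a_3=0$, the second listener waits at least $K^{1/m}\ln2$. If it sets $a_3=1$, its own cost is at least $K\psi(2)$.
\end{itemize}
Thus $\eta^C=\Omega(K^{1/m})$, and the ratio is $\Omega(K^{2/(2m+1)})$.

\emph{3) Locality.} This instance uses the balls-into-bins effect that also underlies the example in \cite{gupta}. There are $K=3N^{2N}$ rows of $N\ge2$ WDs. Each has one task, $O_0=O_1=S_1=1$ and $\beta^E=N^2/K$, and depends on its predecessor in the row. The first WDs of all rows depend on a one-task source with $O_0=0$ and $O_1=S_1=1$. A listener with $\beta^T=1$ depends on the last WDs. Since $J=KN+2$, we have $N=\Theta(\log J/\log\log J)$.

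Each row WD has $h_1=1$. Independently with probability $N^{-2}$, it is \emph{faded}, meaning that $g_1=1$. All remaining gains equal the number $G$ with $\psi(G)=N^{-3}$.

Let the source and the listener offload. Let a row WD offload exactly when both it and an earlier WD of its row are faded. This policy is causal. At most one faded WD per row stays local, and the input uploads all finish at time one. The listener therefore finishes by time $2+2N^{-2}$. The expected number of offloading WDs per row is at most $\binom N2N^{-4}$, so their weighted energy is at most $1/2$ in total. The uploads of shared outputs have weighted energy at most one. Hence $\eta^C\le4$.

Consider now a local policy, and condition on its seed. Each row WD either offloads when faded or stays local when faded. Uploading one bit at gain one takes energy at least $\ln2$. If at least half of the row WDs are of the first type, the cost is thus at least $(N\ln2)/2$. Otherwise, at least $K/3=N^{2N}$ rows contain at least $N/4$ WDs of the second type. A row is entirely faded with probability $N^{-2N}$. With probability at least $1/2$, this happens in one of those rows, and the listener waits at least $N/4$. Hence $\eta^{LC}\ge N/8$.
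\end{proof}

\begin{remark}
The first two instances are dominated by delay and have very unequal time weights. They can meet the normalization $\beta_j^E+\beta_j^T=1$ of \cite{yan}. First scale all $\beta_j^T$ by a common factor so that they are below one. Then scale $P_{peak}$, $P_0$ and $\sigma^2$ by a common factor, depending on $J$, that makes the energy of the explicit policies negligible. The delay bounds are unchanged.
\end{remark}

\begin{remark}
The condition $m>1$ cannot be dropped. Take the first instance with a single helper, unit time weights and Rayleigh fading, for which $m=1$. Then $\eta^{NC}=\E\min\{\psi(h_2),\psi(g_2)\}$ is finite, whereas $\eta^C=\bar\psi=\infty$. This is the mechanism of Lucier's example for cost prophet inequalities, reported in \cite{livanos}.
\end{remark}

\section{Conclusions and Future Works}

This paper has determined the worst-case value of two kinds of channel knowledge under inter-user task dependency, for independent fading and a bounded number of tasks per WD. Knowledge of a WD's own future can be worth a power of $J$, whose exponent is set by the diversity order and the dependency model. Knowledge of the other WDs is worth at most a factor of order $\log J/\log\log J$, and only a constant for stars. A large gap to the non-causal benchmark therefore does not by itself show that an online policy is poor.

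Several questions remain. We have not optimized the dependence of the constants on $M$. Our bounds concern the worst case, and the gaps may be much smaller for typical parameters. Contention for bandwidth or server cores would couple the WDs in a way that our analysis does not cover. Finally, each transmission here sees a single fade, as in \cite{yan}, and transmissions that span many fading blocks may obey a different law.

\appendices

\section{Proof of Lemma~\ref{le:decouple}}\label{ap:decouple}

For each WD $j$ and each $s\in\mathbb Z_k$, draw an independent copy $\omega_j^s$ of $\omega_j$. Let $v_j^s=\omega_j^s$ with probability $\varepsilon$, and let $v_j^s$ be erased otherwise. These data define the $k$ thinned copies. For a partly erased vector $v$, let $\bar Y(v)$ be the mean of $Y$ when the erased entries and the seed are drawn afresh. For $\mathbf s\in\mathbb Z_k^J$, write $v^{\mathbf s}=(v_j^{s_j})_j$, and put
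\[
Z=k^{-J}\sum_{\mathbf s}\bar Y(v^{\mathbf s}).
\]
After its erased entries are redrawn, each $v^{\mathbf s}$ has the law of $\omega$. Jensen's inequality thus gives $\E F(Z)\le\eta$. We show that $(8k/\delta)Z$ covers almost all of $X^1+\dots+X^k$.

Fix a load $\ell$ of WD $j$ and a value $x$ of $\omega_j$. Define
\[
u(\omega_{-j})=\Pr\big(Y_\ell\ge X_\ell(x)\mid\omega_j=x,\ \omega_{-j}\big).
\]
Its mean $\mu$ is at least $\delta$, by \eqref{eq:dom}. Let $\phi(v_{-j})$ be the mean of $u$ given the entries that are not erased. Write $u=\sum_Au_A$ for the orthogonal decomposition over sets $A$ of WDs \cite{efron}, in which $u_A$ depends only on the WDs in $A$ and has mean zero in each of them. Then $\phi$ is the sum of $u_A$ over the sets $A$ with no erased entry. Hence $\E\phi=\mu$ and
\[
\operatorname{Var}\phi=\sum_{A\ne\emptyset}\varepsilon^{|A|}\,\E u_A^2\le\varepsilon\,\E u^2\le\varepsilon\mu .
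\]
Chebyshev's inequality gives $\Pr(\phi<\delta/2)\le4\varepsilon/\delta$.

Let $Q_\ell(x)$ be the average of $\phi(v_{-j}^{\mathbf s})$ over $\mathbf s\in\mathbb Z_k^{J-1}$. Following Hoeffding's device for $U$-statistics \cite{hoeffding}, we write it as an average of means of independent terms. For fixed $\mathbf s$, the $k$ shifts $\mathbf s+t(1,\dots,1)$, $t\in\mathbb Z_k$, use disjoint data. Let $\phi_{\mathbf s}$ be the mean of $\phi$ over these shifts. If $\phi_{\mathbf s}<\delta/4$, more than half of these $k$ independent values are below $\delta/2$. Therefore
\[
\Pr(\phi_{\mathbf s}<\delta/4)\le2^k(4\varepsilon/\delta)^{k/2}\le1/n .
\]
Since $Q_\ell(x)$ is the average of the $\phi_{\mathbf s}$, it can be below $\delta/8$ only if more than half of them are below $\delta/4$. By Markov's inequality,
\begin{equation}\label{eq:Q}
\Pr\big(Q_\ell(x)<\delta/8\big)\le2/n .
\end{equation}

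In the next two sums, $s$ ranges over the copies in which WD $j$ is not erased. By the definition of $Z$,
\[
Z_\ell\ge\frac1k\sum_sX_\ell(\omega_j^s)\,Q_\ell(\omega_j^s).
\]
It follows that $X^1+\dots+X^k\le(8k/\delta)Z+Z'$, where
\[
Z'_\ell=\sum_sX_\ell(\omega_j^s)\,\mathbf 1\{Q_\ell(\omega_j^s)<\delta/8\}.
\]
The random function $Q_\ell(\cdot)$ is independent of the data of WD $j$. By \eqref{eq:Q} and Lemma~\ref{le:imitate}, $\E Z'_\ell\le2k\,\E X_\ell/n\le2k\,\E Y_\ell/(n\delta)$. Using both inequalities in \eqref{eq:w}, we obtain $\E F(Z')\le2k\eta/\delta$. Adding $(8k/\delta)\E F(Z)$ proves the lemma.

\section{Proof of Proposition~\ref{pr:alg}}\label{ap:alg}

Let $N$ be the number of pairs $(\ell,x)$ with $x$ in the support of $\omega_{j(\ell)}$. A table $y\in\mathbb R_+^N$ defines a load vector $y(\omega)$ with entries $y_{\ell,\omega_{j(\ell)}}$. Put $G(y)=\E F(y(\omega))$.

Let $\mathcal K$ be the set of tables of conditional mean loads of randomized local causal policies. It has a linear description of polynomial size for fixed $M$. The variables are the probabilities of the action sequences of WD $j$ given each value of $\omega_j$. Causality requires that the law of the first $i$ actions be the same for values that agree up to stage $i$.

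By Theorem~\ref{th:local}, $\min_{\mathcal K}G$ is within the stated factor of $\eta^C$. Conversely, for $y\in\mathcal K$, Lemma~\ref{le:imitate} gives in polynomial time a local causal policy with loads at most $y(\omega)/\delta$. Lower medians stay within the given control sets. It therefore suffices to minimize $G$ over $\mathcal K$ within a constant factor.

We use importance sampling. Choose a pair $(\ell,x)$ uniformly, set $\omega_{j(\ell)}=x$, and draw the other WDs from their laws. The likelihood ratio is
\[
\varrho(\omega)=\frac{N}{\sum_\ell1/\Pr(\omega_{j(\ell)})},
\]
and it is at most $N\Pr(\omega_{j(\ell)})$ for every $\ell$. Ignore the loads with $w_\ell=0$, and define $\|y\|=\sum_{\ell,x}w_\ell\Pr(\omega_{j(\ell)}=x)\,|y_{\ell,x}|$. By \eqref{eq:w}, $G(y)\ge\|y\|/n$, and the unbiased estimate $\varrho(\omega)F(y(\omega))$ lies in $[0,N\|y\|]$. By subadditivity and monotonicity, both $G$ and any sample mean $\hat G$ of these estimates are $N$-Lipschitz in this norm.

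The set $\{y\ge0:\|y\|=1\}$ has a $1/(8nN)$-net with $(O(nN))^N$ points. Take $O(n^2N^3\log(nN))$ samples. By Hoeffding's inequality \cite{hoeffding} and a union bound, $|\hat G-G|\le1/(4n)$ on the whole net with probability at least $2/3$. In that event, the Lipschitz bound and homogeneity give $G/2\le\hat G\le3G/2$ for all $y\ge0$. Minimizing $\hat G$ over $\mathcal K$ is a linear program, with one copy of the inequalities in \eqref{eq:finish} per sample. Its solution minimizes $G$ within a factor of three.

\section{Proof of Lemma~\ref{le:mult}}\label{ap:mult}

For $p>0$, let $\Phi(p)=\E F(bB)$, where the $B_j$ are independent Bernoulli variables with mean $\min\{1,p\}$. The function $\Phi$ is nondecreasing. Thinning and Jensen's inequality give $\Phi(tp)\le t\Phi(p)$ for $t\ge1$. Moreover, if $V_j\in[0,t]$ are independent and $\E V_j\le tp$, then
\begin{equation}\label{eq:cx}
\E F(bV)\le t\,\Phi(p).
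\end{equation}
To see this, replace $V_j$ by $t$ with probability $V_j/t$ and by zero otherwise, and apply Jensen's inequality.

Let $k$ and $\varepsilon$ satisfy the condition of Lemma~\ref{le:decouple}. Independently over $j$, the entry $\ell_j$ of $X^1+\dots+X^k$ is at least $b_j$ with probability at least
\[
1-(1-\varepsilon q/2)^k\ge\tfrac12\min\{1,k\varepsilon q/2\}.
\]
Hence $\Phi(k\varepsilon q/2)\le20k\eta/\delta$. We use this twice, recalling that $q=\Theta(1/R)$. First, $\varepsilon=\delta/64$ and $k=k_1:=\lceil\log_2n\rceil$ give
\begin{equation}\label{eq:phi1}
\Phi(k_1/R)=O(k_1)\,\eta .
\end{equation}
Second, let $\zeta=\min\{\theta(m-1)/2,\,1-\theta\}>0$. Then $\varepsilon=\delta J^{-\zeta}/16$ and $k=\lceil2\log n/(\zeta\log J)\rceil=O(1)$ give
\begin{equation}\label{eq:phi2}
\Phi(J^{-\zeta}/R)=O(1)\,\eta .
\end{equation}

We split each $U_j$ into three parts according to its size.
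\begin{itemize}
\item The part with $U_j\le R/k_1$ has mean $O(1)$. By \eqref{eq:cx} and \eqref{eq:phi1}, it costs at most $(R/k_1)\,\Phi(O(k_1/R))=O(R)\,\eta$.
\item The part with $R/k_1<U_j\le R$ has mean $O((R/k_1)^{1-m})=O(J^{-\zeta})$, by $U_j\le\xi_\nu$ and \eqref{eq:tail}. By \eqref{eq:cx} and \eqref{eq:phi2}, it costs at most $R\,\Phi(O(J^{-\zeta}/R))=O(R)\,\eta$.
\item The part with $U_j>R$ costs $O(R/J)\sum_jw_{\ell_j}b_j$, by \eqref{eq:w} and \eqref{eq:U}. For $p=1/J$, the probability that $B_j$ is the only nonzero variable is at least $1/(3J)$. Since $\zeta+\theta\le1$,
\[
\frac1{3J}\sum_jw_{\ell_j}b_j\le\Phi(1/J)\le\Phi(J^{-\zeta}/R)=O(1)\,\eta .
\]
This part therefore also costs $O(R)\,\eta$.
\end{itemize}
The lemma follows by subadditivity.

\end{document}
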